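# Self-Scaled Complementarity Problems beyond Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among convex cones, only the symmetric ones carry the self-scaled barriers of Nesterov and Todd. In this paper we study self-scaledness for monotone complementarity problems, where the complementarity relation need not come from a cone. We prove the following. (a) Self-scaled complementarity relations correspond exactly to positive Jordan triple systems; symmetric cones arise from the Euclidean Jordan algebras among them. (b) For a triple system of rank $r$, every affine monotone problem has a linear homogeneous model whose gap is reduced to $\varepsilon$ in $O(\sqrt r\log(1/\varepsilon))$ primal-dual iterations in a wide neighborhood. The accumulation points give a solution if one exists, and a certificate if the problem is strongly infeasible. (c) Two self-scaled relations, of ranks 2 and 3, have no affine monotone reformulation over any symmetric cone, and in particular none over a semidefinite cone of any order. (d) For each $n\ge2$, there is a triple system of rank one and dimension $n$ for which every such reformulation needs a cone of rank greater than $n/4$.

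2020 Mathematics Subject Classification: 90C33, 90C51, 90C22, 17C50.

*Keywords:* Complementarity problem, self-scaled barrier, Jordan triple system, homogeneous model, interior point method, spectrahedral shadow.

## 1. Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $(V,\circ)$. For a monotone map $\psi=(\psi_1,\psi_2)$, Lin and Yoshise [18] considered the mixed complementarity problem

$$\begin{array}{lll}\text{(MiCP)}&\text{Find}&(x,y,z)\in K\times K\times\mathbb R^m\\&\text{Subject to}&y=\psi_1(x,z),\quad\psi_2(x,z)=0,\quad x\circ y=0.\end{array}\tag{1}$$

Building on [2], they embedded it in a homogeneous model with two further variables $\tau$ and $\kappa$. For affine $\psi$ satisfying a rank condition, they obtained a bounded path with a trivial starting point, whose limit points detect solvability and strong infeasibility. They stress that the model handles a convex quadratic objective without the variables that a second-order cone reformulation would add.

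The price is that the model is nonlinear even for affine $\psi$. One has $\kappa=\omega-\|\zeta\|^2/\tau$, with $\omega$ and $\zeta$ linear in the variables, so the centering condition $\tau\kappa=\mu$ reads

$$\tau\omega-\|\zeta\|^2=\mu.\tag{2}$$

This is a hypersurface, whereas the central manifold $\{(x,-F'(x))\}$ of a barrier $F$ has half the dimension of the surrounding space. Nevertheless, (2) has exactly the symmetry on which the primal-dual methods of Nesterov and Todd [22, 23] rest.

For cones, that symmetry is completely understood: self-scaled barriers exist only on symmetric cones [12, 13, 14], and these are linear sections of semidefinite cones. Equation (2) suggests that complementarity problems allow more. To determine how much more, we state the symmetry without reference to a cone or a barrier.

Let $W$ be a finite-dimensional real vector space with a nondegenerate symmetric bilinear form $B$, having $p\ge1$ negative and $q\ge1$ positive squares. We call $B(X,X)$ the *gap* of $X$.

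**Definition 1.1.**

(i) *A complementarity relation is a set $\Lambda$ that spans $W$ and satisfies*
$$\Lambda=\{X\in C^*:B(X,X)\le0\},\quad\text{where}\quad C^*:=\{X:B(X,Y)\ge0\text{ for all }Y\in\Lambda\}.$$

(ii) *A central manifold for $\Lambda$ is a connected $p$-dimensional $C^2$ submanifold $\Sigma\subseteq\operatorname{int}C^*$, closed in $W$, on which the gap is a constant $\nu$, and on whose tangent spaces $T_w$ the form $B$ is negative definite.*

(iii) *For $w\in\Sigma$, let $\sigma_w$ be the linear map equal to $-1$ on $T_w$ and to $+1$ on its $B$-orthogonal complement $N_w$. The pair $(\Lambda,\Sigma)$ is self-scaled if $\sigma_w\Lambda=\Lambda$ for all $w\in\Sigma$. In this case we also call $\Lambda$ self-scaled.*

Condition (i) says that $\Lambda$ is a closed cone of zero gap which is maximal monotone for $-B$. Its convex hull $C$ lies in $C^*$ and has interior points, so $C^*$ is pointed.

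For a regular cone $K\subseteq V$, take $W=V\times V$ with gap $\langle x,y\rangle$, and
$$\Lambda_K:=\{(x,y)\in K\times K^*:\langle x,y\rangle=0\}.$$
Then $C=C^*=K\times K^*$. A logarithmically homogeneous self-concordant barrier $F$ gives a central manifold, and the reflection at $(w,-F'(w))$ is
$$(x,y)\mapsto(F''(w)^{-1}y,\;F''(w)x).$$
Thus (iii) is the Nesterov–Todd condition $F''(w)K=K^*$.

The problem we solve is

$$\begin{array}{lll}\text{(SSCP)}&\text{Find}&X\in\Lambda\\&\text{Subject to}&X\in M:=\bar X+M_0,\end{array}\tag{3}$$

where $\Lambda$ is self-scaled and $M_0$ is a $q$-dimensional subspace on which the gap is nonnegative. It includes the affine monotone MiCP whenever $\psi_2=0$ is solvable (see Sec. 5). We call the SSCP *strongly infeasible* if $M$ and $C^*$ are at positive distance.

Our results are the following.

(a) The self-scaled pairs are exactly those built from positive Jordan triple systems (Theorem 3.1).

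(b) The SSCP has a homogeneous model that is again an SSCP, of rank larger by one. A primal-dual method in a wide neighborhood reduces its gap to $\varepsilon$ in $O(\sqrt r\log(1/\varepsilon))$ iterations, where $r$ is the rank (Theorems 4.3 and 5.1).

(c) Two self-scaled relations have no affine monotone reformulation over any symmetric cone (Theorem 6.2). In this sense, Nesterov–Todd scaling reaches beyond semidefinite programming.

(d) Even when such a reformulation exists, it may have to raise the rank from $1$ to more than a quarter of the dimension of the triple system (Theorem 6.3).

The link between reflection-invariant submanifolds and Jordan triple systems is due to Ferus [10]; see also [3], and [20] for indefinite forms. The algebra in (a) follows that work, although we assume only that the reflections preserve $\Lambda$. Related characterizations of self-scaled barriers appear in [15, 24]. The cones $C$ and $C^*$ obtained from (a), and the normal form in Proposition 4.1, belong to the theory of invariant convex cones [16, 26].

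For symmetric cones, the order of the bound in (b) is known [23, 28]. A recent treatment of the nonlinear model for quadratic cone programs is [6]. Primal-dual scalings also exist for nonsymmetric cones [7], but they need not map the cone onto its dual. To our knowledge, the extension of the Nesterov–Todd method to triple systems and the separations (c) and (d) are new.

Sec. 2 collects facts on triple systems, and Sec. 3 states the classification. The algorithm is analyzed in Sec. 4, and the homogeneous model in Sec. 5. Sec. 6 contains the separations. Two proofs are deferred to the appendices.

## 2. Preliminaries

A *Jordan triple system* is a finite-dimensional real vector space $T$ with a trilinear product $\{a,b,c\}=:L(a,b)c$, symmetric in $a$ and $c$, such that

$$[L(a,b),L(c,d)]=L(\{a,b,c\},d)-L(c,\{b,a,d\}).\tag{4}$$

It is *positive* if the trace form $\operatorname{tr}L(a,b)$ is an inner product. An inner product is *associative* if $L(a,b)^*=L(b,a)$.

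An element $c\ne0$ with $\{c,c,c\}=c$ is a *tripotent*. In any Jordan triple system, the eigenvalues of $L(c,c)$ for a tripotent $c$ lie in $\{0,\frac12,1\}$. Two tripotents are *orthogonal* if $L(c,c')=0$, and their sum is then a tripotent. A tripotent is *primitive* if it is not such a sum. The *rank* $r$ is the largest number of pairwise orthogonal tripotents.

The following facts are standard; see [19, §§3 and 11] and [21].

**Proposition 2.1.** *Let $T$ be a positive Jordan triple system.*

(i) *$T$ is a direct sum of simple ideals. The associative inner products are those that make these ideals orthogonal and restrict to a positive multiple of the trace form on each.*

(ii) *Every $a\in T$ has a spectral decomposition $a=\sum_{i=1}^r\lambda_ic_i$, with $\lambda_i\ge0$ and pairwise orthogonal primitive tripotents $c_i$. The positive $\lambda_i$, and the sum of the $c_i$ belonging to each such value, are unique. The operators $P_i:=L(c_i,c_i)$ satisfy $\frac12I\preceq\sum_iP_i\preceq I$.*

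(iii) *There is an associative inner product, called canonical, for which every primitive tripotent has norm one.*

The simple positive systems are classified [19, 21]. They are:

- the rectangular matrices and the Hermitian matrices over $\mathbb R$, $\mathbb C$ and $\mathbb H$;
- the real skew-symmetric, complex symmetric, complex skew-symmetric and quaternionic skew-Hermitian matrices;
- the real and complex spin factors;
- six exceptional systems, of real dimensions $16,16,27,27,32,54$.

The last two exceptional systems are complex, of ranks $2$ and $3$.

Fix a positive $T$ with an associative inner product, and put
$$S(a,b):=\tfrac12\big(L(a,b)+L(b,a)\big),\qquad N:=\operatorname{span}\{S(a,b):a,b\in T\}.$$
The elements of $N$ are symmetric operators on $T$. We write $N_+$ for the positive semidefinite ones, and $e$ for the identity operator.

**Proposition 2.2.** *There is a unique inner product on $N$ with*
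$$\langle\xi,S(a,b)\rangle=\langle\xi a,b\rangle.\tag{5}$$
*Moreover, $e\in N$, and $\langle e,\xi\rangle>0$ for all nonzero $\xi\in N_+$.*

*Proof.* By Proposition 2.1(i), it suffices to treat a simple $T$ with its trace form. Let $\mathfrak l$ be the span of the $L(a,b)$, and let $\bar T$ be a copy of $T$. By (4), the brackets
$$[a,\bar b]=L(a,b),\qquad[D,a]=Da,\qquad[D,\bar b]=-\overline{D^*b}\qquad(D\in\mathfrak l)$$
make $T\oplus\mathfrak l\oplus\bar T$ a Lie algebra with $T$ and $\bar T$ abelian. This is the Tits–Kantor–Koecher construction.

The operator $\operatorname{ad}a\operatorname{ad}\bar b$ has trace $\operatorname{tr}L(a,b)$ on each of $T$ and $\mathfrak l$, and it vanishes on $\bar T$. So the Killing form satisfies $\operatorname{Kil}(a,\bar b)=2\langle a,b\rangle$. By invariance, $\frac12\operatorname{Kil}$ satisfies (5). It is positive definite on $N$, because for $\xi\ne0$ the eigenvalues of $\operatorname{ad}\xi$ are real and not all zero.

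For an orthonormal basis $(u_i)$ of $T$,
$$\sum_i\langle L(u_i,u_i)a,b\rangle=\sum_i\langle L(a,b)u_i,u_i\rangle=\langle a,b\rangle.$$
Hence $e=\sum_iS(u_i,u_i)$ and $\langle e,\xi\rangle=\operatorname{tr}\xi$. ∎

## 3. The Classification of Self-Scaled Relations

Let $W_T:=T\oplus N$, with gap $B(a+\xi,a+\xi):=\|\xi\|^2-\|a\|^2$. For $a=\sum_i\lambda_ic_i$ and $t\ge0$, define

$$\varphi_t(a):=te+\sum_i\Big(\sqrt{t^2+\lambda_i^2}-t\Big)P_i,\qquad|a|:=\varphi_0(a)=\sum_i\lambda_iP_i,\tag{6}$$

and
$$\Lambda_T:=\{a+|a|:a\in T\},\qquad\Sigma_T:=\{a+\varphi_1(a):a\in T\}.$$
For $t>0$, the set $t\Sigma_T$ is the graph of $\varphi_t$.

The scalings are generated by the $B$-skew operators
$$\delta_a(b+\xi):=\xi a+S(a,b).$$
Since $\delta_ae=a$, $\delta_aP_i=\lambda_ic_i$ and $\delta_ac_i=\lambda_iP_i$, we have

$$\exp(\delta_a)P_i=(\cosh\lambda_i)P_i+(\sinh\lambda_i)c_i,\qquad\exp(\delta_a)\Big(e-\sum_iP_i\Big)=e-\sum_iP_i.\tag{7}$$

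In particular, $\Sigma_T=\{\exp(\delta_a)e:a\in T\}$. The next theorem is proved in Appendix A.

**Theorem 3.1.**

(i) *Let $T$ be a positive Jordan triple system with an associative inner product. Then $(\Lambda_T,\Sigma_T)$ is self-scaled, with $\nu=\|e\|^2$ and with tangent space $T$ at $e$. The group $G$ of linear maps preserving $B$ and $\Sigma_T$ preserves $\Lambda_T$ and contains every $\exp(\delta_a)$. For the canonical inner product, $r\le\nu\le2r$.*

(ii) *Conversely, every self-scaled pair is carried onto such a pair by a linear isomorphism preserving the gap. The triple system and its inner product are unique up to isomorphism.*

Direct sums of triple systems give Cartesian products of the pairs. Changing the associative inner product rescales the factors of $\Sigma_T$ and gives an isomorphic relation. In Secs. 4–6 we therefore use the canonical inner product.

**Example 3.2.**

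(i) A Euclidean Jordan algebra $V$ is a positive triple system with
$$\{a,b,c\}=(a\circ b)\circ c+a\circ(b\circ c)-b\circ(a\circ c).$$
Here $S(a,b)$ is multiplication by $a\circ b$, so $N\cong V$. In the coordinates $(x,y)=(\xi+a,\xi-a)$, we recover $\Lambda_K$ and $\Sigma=\{(x,x^{-1})\}$.

(ii) The space $\mathbb R^{k+1}$ with $\{a,b,c\}=\langle a,b\rangle c+\langle b,c\rangle a-\langle a,c\rangle b$ has rank one, and $N=\mathbb R$. Write $\xi=(\tau+\omega)/2$ and $a=((\tau-\omega)/2,\zeta)$. The gap is then $\tau\omega-\|\zeta\|^2$. The relation is the boundary of the Lorentz cone, and $\sqrt\mu\,\Sigma$ is the sheet of (2) with $\tau>0$.

(iii) The real $m\times n$ matrices with $\{a,b,c\}=\frac12(ab^Tc+cb^Ta)$ have rank $\min(m,n)$. Let $J=\operatorname{diag}(I_m,-I_n)$. Then $W_T$ is the space of symmetric block matrices $Z$ with $\operatorname{tr}(JZ)=0$, where
$$a=Z_{12},\qquad\xi b=\tfrac12(Z_{11}b+bZ_{22}),\qquad B(Z,Z)=\tfrac12\operatorname{tr}(JZJZ).$$
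The relation is $Z_{11}=(aa^T)^{1/2}$, $Z_{22}=(a^Ta)^{1/2}$. The maps $\exp(\delta_a)$ are congruences by $J$-orthogonal matrices.

For every triple system, the SSCP includes the absolute value equations $a=b+\mathcal A|a|$ with linear $\mathcal A:N\to T$ of norm at most one.

## 4. A Primal-Dual Method for the SSCP

We first show that every interior point has a scaling point.

**Proposition 4.1.**

(i) *If $a+\xi\in C^*$, then $\xi\in N_+$. Conversely, $N_+\subseteq C^*$. Every $\xi\in N$ satisfies $-\|\xi\|e\preceq\xi\preceq\|\xi\|e$.*

(ii) *$\Sigma\subseteq\operatorname{int}C$.*

(iii) *For each $X\in\operatorname{int}C^*$, there is exactly one $w\in\Sigma$ with $X\in N_w$. If $w=ge$ with $g\in G$, then $v:=g^{-1}X$ is a positive definite element of $N$.*

*Proof.* (i) Let $c$ be a primitive tripotent and $P=L(c,c)$. By (5), $\|P\|=1$ and
$$B(a+\xi,\pm c+P)=\langle\xi c,c\rangle\mp\langle a,c\rangle.$$
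The vectors $c+P$ generate the cone $C$. So $a+\xi\in C^*$ if and only if

$$\langle\xi c,c\rangle\ge|\langle a,c\rangle|\quad\text{for all primitive tripotents }c.\tag{8}$$

For $b=\sum_i\lambda_ic_i$, formula (5) gives $\langle\xi b,b\rangle=\sum_i\lambda_i^2\langle\xi c_i,c_i\rangle$. All three assertions follow, the last because $|\langle\xi c,c\rangle|=|\langle\xi,P\rangle|\le\|\xi\|$.

(ii) By (8), a nonzero $Z\in C^*$ has a nonzero component in $N_+$. Hence $B(e,Z)>0$ by Proposition 2.2, so $e\in\operatorname{int}C$. Now apply $G$.

(iii) We have $X\in N_w$ exactly when $w$ is a critical point of $B(X,\cdot)$ on $\Sigma$. This function is coercive on $C$, so it has a minimizer $w=ge$ on $\Sigma$. Then $v\in N\cap\operatorname{int}C^*$, and $v\succ0$ by (i). By (7),
$$B(v,\exp(s\delta_a)e)=\langle v,e\rangle+\sum_i(\cosh(s\lambda_i)-1)\langle vc_i,c_i\rangle.$$
For $a\ne0$, this has a positive derivative at $s=1$. So there is no other critical point. ∎

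We call $v$ a *scaled form* of $X$. It satisfies $\|v\|^2=B(X,X)$. It is unique up to the stabilizer of $e$, which preserves $T$, $N$, their norms, and $N_+$.

The space $N$ need not be a Jordan algebra, so the usual eigenvalue inequalities are not available. The following proposition replaces them.

**Proposition 4.2.**

(i) *If $v$ is a scaled form of $X\in\operatorname{int}C^*$ and $Z\in C^*$, then $X+Z$ has a scaled form $v'\succeq v$.*

(ii) *Let $\xi\in N$ and $d\in T$ satisfy $\xi\succeq te$ and $\|d\|<t$. Then $\xi+d\in\operatorname{int}C^*$, and it has a scaled form $v'\succeq te-\eta$, where $\eta\in N$ and $\|\eta\|\le t-\sqrt{t^2-\|d\|^2}$.*

*Proof.* (i) Starting from $X=gv$, solve the differential equation
$$\dot v=\xi,\qquad\dot g=g\,\delta_{v^{-1}b},\qquad\text{where }g^{-1}Z=b+\xi\in T\oplus N.$$
The derivative of $gv$ is $g(b+\xi)=Z$, so $g(s)v(s)=X+sZ$. Since $\xi\succeq0$ by Proposition 4.1(i), we have $v(s)\succeq v(0)\succ0$.

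It remains to see that the solution exists on $[0,1]$. There $\|v(s)\|^2=B(X+sZ,X+sZ)$ is bounded. Also
$$B(X,g(s)e)\le B(X+sZ,g(s)e)=\langle v(s),e\rangle,$$
so $g(s)e$ is bounded. By (7), $g(s)=\exp(\delta_a)k$ with $a$ bounded and $k$ in the compact stabilizer of $e$. The solution therefore stays in a compact set on which the equation is smooth.

(ii) Let $d=\sum_id_ic_i$ be a spectral decomposition, and put
$$\rho_i=\sqrt{t^2-d_i^2},\qquad\eta=\sum_i(t-\rho_i)P_i.$$
Then $te-\eta\succeq(\min_i\rho_i)e\succ0$. Choose $a=\sum_i\lambda_ic_i$ with $\rho_i\sinh\lambda_i=d_i$. By (7),
$$\exp(\delta_a)(te-\eta)=te+d.$$
Now apply (i) with $X=te+d$ and $Z=\xi-te$. The bound on $\eta$ follows from $\|\eta\|\le\sum_i(t-\rho_i)$ and the superadditivity of $s\mapsto t-\sqrt{t^2-s}$. ∎

Fix $\gamma\in(0,\frac12]$. For $X\in\operatorname{int}C^*$ with scaled form $v$, put $\mu(X):=B(X,X)/\nu$ and $t:=\gamma\sqrt{\mu(X)}$. Define

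$$\mathcal N(\gamma):=\{X\in\operatorname{int}C^*:\operatorname{dist}(v,\,te+N_+)\le t/16\}.\tag{9}$$

This set contains all points with $v\succeq te$, which for a symmetric cone form the usual wide neighborhood. Every point of $\mathcal N(\gamma)$ satisfies $v\succeq\frac{15}{16}te$.

One iteration from $X\in M\cap\mathcal N(\gamma)$ is as follows. The neighborhood and the two-part direction follow Ai and Zhang [1], with the square-root centering of Darvay [8].

1. Write $X=gv$, and let $\tilde v$ be the point of $te+N_+$ nearest to $v$.
2. For $\alpha\in[0,1]$, put $n(\alpha):=\alpha te+(1-\alpha)\tilde v$. Let $X(\alpha)$ be the point of $M$ with $g^{-1}X(\alpha)\in n(\alpha)+T$.
3. Move to any $X(\alpha)\in\mathcal N(\gamma)$ whose gap is at most that of $X(\alpha_0)$, where $\alpha_0:=\gamma/(4\sqrt\nu)$.

The subspace $g^{-1}M_0$ has dimension $q$ and nonnegative gap, so it is the graph of a nonexpansive linear map $N\to T$. Hence $X(\alpha)$ is found from a nonsingular linear system of order $q$, and

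$$g^{-1}X(\alpha)=n(\alpha)+d,\qquad d\in T,\qquad\|d\|\le\|n(\alpha)-v\|.\tag{10}$$

For a symmetric cone, this is the Nesterov–Todd scaled system $\Delta\tilde x+\Delta\tilde y=2(n(\alpha)-v)$.

**Theorem 4.3.** *If $X\in M\cap\mathcal N(\gamma)$, then $X(\alpha_0)\in\mathcal N(\gamma)$ and*
$$\mu(X(\alpha_0))\le\Big(1-\frac{\gamma}{16\sqrt\nu}\Big)^2\mu(X).$$
*Thus $\mu$ is reduced by a factor $\varepsilon\in(0,1)$ within $\lceil8\gamma^{-1}\sqrt{2r}\log(1/\varepsilon)\rceil$ iterations.*

*Proof.* We have $\|v\|=t\sqrt\nu/\gamma$. Since $\langle v,e\rangle\ge\frac{15}{16}t\nu$, we also have $\|te-v\|\le\|v\|$. With $n=n(\alpha_0)$, inequality (10) gives
$$\|d\|\le\|\tilde v-v\|+\alpha_0\|te-v\|\le\frac t{16}+\frac t4=\frac{5t}{16}.$$
As $n\succeq te$, Proposition 4.2(ii) shows that $X(\alpha_0)$ is an interior point with a scaled form $v'\succeq te-\eta$, where
$$\|\eta\|\le t\big(1-\sqrt{231}/16\big)<t/16.$$
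Moreover,
$$\|v'\|\le\|n\|\le\alpha_0t\sqrt\nu+(1-\alpha_0)\|v\|+\frac t{16}=\Big(1-\alpha_0(1-\gamma)+\frac{\gamma}{16\sqrt\nu}\Big)\|v\|.$$
Since $\gamma\le\frac12$, this gives the bound on $\mu$.

In particular, the new value $t'$ is at most $t$. Hence $v'\succeq(t'/t)v'\succeq t'e-(t'/t)\eta$, which proves $X(\alpha_0)\in\mathcal N(\gamma)$. ∎

The theorem counts iterations, not arithmetic operations. Step 1 does not involve $M$ and splits over the simple ideals of $T$. In Example 3.2(iii), for instance, finding $g$ amounts to diagonalizing the pencil $(Z,J)$.

## 5. A Homogeneous Model for the SSCP

Choose a linear map $D:M_0\to\mathbb R^k$ with $\|D\ell\|^2=B(\ell,\ell)$. Add the triple system of Example 3.2(ii) to $T$. This gives a self-scaled pair $(\Lambda_{\rm H},\Sigma_{\rm H})$ of rank $r+1$, with $\nu_{\rm H}=\nu+1$. Its points are $Z=(X,\tau,\omega,\zeta)$, with gap
$$B(Z,Z)=B(X,X)+\tau\omega-\|\zeta\|^2.$$
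The form $B$ vanishes identically on the $(q+1)$-dimensional subspace

$$\mathcal L_{\rm H}:=\{(\tau\bar X+\ell,\ \tau,\ -\tau B(\bar X,\bar X)-2B(\bar X,\ell),\ D\ell):\ell\in M_0,\ \tau\in\mathbb R\}.\tag{11}$$

Fix any $w_0\in\Sigma_{\rm H}$, for example the identity operator. As in the self-dual embedding of [27], define
$$M_{\rm H}:=\{U+\theta w_0:U\in\mathcal L_{\rm H},\ 2B(U,w_0)=\nu_{\rm H}(1-\theta)\}.$$
The homogeneous model is

$$\text{(HSSCP)}\qquad\text{Find }Z\in\Lambda_{\rm H}\quad\text{subject to }Z\in M_{\rm H}.\tag{12}$$

The affine space $M_{\rm H}$ has dimension $q+1$ and contains $w_0$. On it,

$$\mu(Z)=\theta,\qquad B(Z,w_0)=\nu_{\rm H}(1+\theta)/2.\tag{13}$$

The gap is affine on $M_{\rm H}$, so it vanishes on the directions of $M_{\rm H}$. Thus (12) is an SSCP, and Theorem 4.3 applies from the starting point $w_0$.

**Theorem 5.1.**

(i) *For each $\mu\in(0,1]$, the set $M_{\rm H}\cap\sqrt\mu\,\Sigma_{\rm H}$ is a single point. These points form a bounded path in $\mathcal N(\gamma)$ that starts at $w_0$.*

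*Now let $Z_j=(X_j,\tau_j,\omega_j,\zeta_j)\in M_{\rm H}\cap\mathcal N(\gamma)$ satisfy $\mu(Z_j)\to0$, as the iterates of Sec. 4 do.*

(ii) *The sequence is bounded, and each accumulation point $(X^*,\tau^*,\omega^*,\zeta^*)$ solves the HSSCP.*

(iii) *The SSCP is solvable if and only if $\tau^*>0$. In that case $X^*/\tau^*$ is a solution. Moreover, the gap of $X_j/\tau_j\in C^*$ and its distance from $M$ are $O(\mu(Z_j))$, with constants depending on the instance.*

(iv) *The SSCP is strongly infeasible if and only if $\tau^*=0<\omega^*$. In that case $B(X^*,\cdot)$ is nonnegative on $C^*$ and equals $-\omega^*/2$ on $M$.*

*Proof.* Boundedness in (i) and (ii) follows from (13) and Proposition 4.1(ii). An accumulation point lies in $M_{\rm H}\cap C_{\rm H}^*$ and has zero gap, so it lies in $\mathcal L_{\rm H}\cap\Lambda_{\rm H}$. This proves (ii).

For (i), write $M_{\rm H}$ as the graph of an affine nonexpansive map $\Psi:N_{\rm H}\to T_{\rm H}$. The points sought correspond to the fixed points of $\Psi\circ\varphi_{\sqrt\mu}$. The derivative of $\varphi_{\sqrt\mu}$ has norm less than one, because $B$ is negative definite on the tangent spaces of its graph. So a fixed point is unique, and the implicit function theorem applies at it. The set of $\mu\in(0,1]$ with a fixed point therefore is open. It contains $1$, and it is closed by boundedness.

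For (iii) and (iv), we first claim that

$$B(Z,Y)\,B(Z,U)\ge\tfrac13\gamma^2\mu(Z)\,B(Y,U)\qquad(Z\in\mathcal N(\gamma),\ Y,U\in\Lambda_{\rm H}).\tag{14}$$

By invariance we may take $Z=v\succeq\frac{15}{16}te$. For $Y=a+|a|$ and $U=b+|b|$, we have
$$B(v,Y)=\sum_i\lambda_i\langle vc_i,c_i\rangle\ge\tfrac{15}{16}t\|a\|,$$
and likewise for $U$. Since $B(Y,U)\le2\|a\|\|b\|$, the claim follows.

If $0\ne U\in\mathcal L_{\rm H}\cap\Lambda_{\rm H}$, then $B(Z_j,U)=\mu(Z_j)B(w_0,U)$. Taking $Y=(0,0,2,0)$ and $Y=(0,2,0,0)$ in (14), we obtain

$$\tau_j\ge\frac{\gamma^2\,\tau(U)}{3B(w_0,U)},\qquad\omega_j\ge\frac{\gamma^2\,\omega(U)}{3B(w_0,U)}.\tag{15}$$

(iii) A solution $\bar X+\ell$ gives such a $U$ with $\tau(U)=1$, so $\tau_j$ is bounded away from zero. Conversely, $\tau^*>0$ gives $X^*/\tau^*\in M\cap\Lambda$. The estimates follow from $Z_j-\mu(Z_j)w_0\in\mathcal L_{\rm H}$ and $B(X_j,X_j)\le\nu_{\rm H}\mu(Z_j)$.

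(iv) Suppose $\tau^*=0<\omega^*$. Then $X^*\in M_0\cap\Lambda$. As $B$ is semidefinite on $M_0$, the vector $X^*$ is $B$-orthogonal to $M_0$. So (11) gives the stated certificate, and the certificate proves strong infeasibility.

Conversely, strong separation gives $Y$ with $B(Y,\cdot)\ge0$ on $C^*$, $B(Y,M_0)=0$ and $B(Y,\bar X)<0$. Then $Y\in\operatorname{cl}C\subseteq C^*$, so $B(Y,Y)\ge0$. The gap is thus nonnegative on $M_0+\mathbb RY$. This subspace has dimension at most $q$, which forces $Y\in M_0$ and $B(Y,Y)=0$. Hence
$$U=(Y,0,-2B(\bar X,Y),0)\in\mathcal L_{\rm H}\cap\Lambda_{\rm H},$$
and (15) gives $\omega^*>0$. Finally, $\tau^*=0$ by (iii). ∎

Let us return to the MiCP with $\psi(u)=Au+b$, where $u=(x,z)$ and $A$ is monotone. Suppose that $\psi_2=0$ is solvable, and put
$$M=\{(x,\psi_1(x,z)):\psi_2(x,z)=0\}.$$
The gap is nonnegative on $M_0$. If $\Pi(x,z)=(x,0)$, every vector in the kernel of $(A+\Pi)^*$ has $x=0$. Hence $(A+\Pi)u=(a,0)$ is solvable for every $a\in V$. So $x+y$ takes every value on $M_0$, and $\dim M_0=\dim V$.

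For $\tau>0$, put $\kappa:=\omega-\|\zeta\|^2/\tau$. The equations of $\mathcal L_{\rm H}$ then give
$$y=\tau\psi_1(u/\tau),\qquad\psi_2(u/\tau)=0,\qquad\kappa=-\langle x,y\rangle/\tau.$$
These are the equations of the model in [18]. That nonlinear model is therefore a linear problem over a self-scaled relation, and its Newton systems in Sec. 4 have order $\dim V+1$.

## 6. Reformulations over Symmetric Cones

We now ask whether the new relations can be expressed through the old ones. A closely related notion of conic representation is studied in [17].

**Definition 6.1.** *An affine monotone reformulation of $\Lambda$ over a symmetric cone $K\subseteq V$ is an affine subspace $\mathcal R\subseteq W\times V\times V$ such that*

(i) *$\Lambda=\{X:(X,x,y)\in\mathcal R\text{ for some }(x,y)\in\Lambda_K\}$;*

(ii) *every direction $(X,x,y)$ of $\mathcal R$ with $B(X,X)\ge0$ has $\langle x,y\rangle\ge0$.*

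Condition (ii) says that monotone problems are turned into monotone problems. In Example 3.2(iii), the assignment $(x,y)=(Z,JZJ)$ is such a reformulation over the semidefinite cone of order $m+n$.

A reformulation of a self-scaled relation yields a factorization of $B$. The directions of $\mathcal R$ project onto $W$, so the S-lemma gives $\rho\ge0$ such that $\langle x,y\rangle-\rho B(X,X)$ is a positive semidefinite form on them. Choose the lifts $(x(Y),y(Y))$ in (i) semialgebraically [4], and evaluate this form on the difference of two lifts. We obtain a semialgebraic vector-valued map $f$ with

$$2\rho B(Y,Y')=\langle x(Y),y(Y')\rangle+\langle x(Y'),y(Y)\rangle+\|f(Y)-f(Y')\|^2\tag{16}$$

for all $Y,Y'\in\Lambda$. Here $\rho>0$. Otherwise all three terms would vanish, and midpoints of lifts would be lifts. Then $B$ would vanish on $\Lambda\times\Lambda$, although $\Lambda$ spans $W$.

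Recall that a *spectrahedral shadow* is an affine image of an affine section of a semidefinite cone. The following theorem is proved in Appendix B.

**Theorem 6.2.** *Let $T$ be the exceptional complex triple system of rank $2$ or of rank $3$.*

(i) *$\Lambda_T$ has no affine monotone reformulation over any symmetric cone.*

(ii) *No convex set between $\Lambda_T$ and $C^*$ is a spectrahedral shadow.*

Theorems 4.3 and 5.1 nevertheless apply to these two relations, and to products of any number of copies of them with symmetric cones.

Next we consider the $1\times n$ matrices. They have rank one, so the iteration bound for fixed $\gamma$ is $O(\log(1/\varepsilon))$, independently of $n$.

**Theorem 6.3.** *Let $T$ be the triple system of real $1\times n$ matrices, with $n\ge2$. If $\Lambda_T$ has an affine monotone reformulation over a symmetric cone $K$, then $K$ has rank greater than $n/4$. Moreover, $K$ is not a product of half-lines and second-order cones.*

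*Proof.* For unit vectors $c\in\mathbb R^n$, put $Y_c:=c+|c|=c+\frac12(I+cc^T)$. By (5),
$$B(Y_c,Y_{c'})=\tfrac12(1-\langle c,c'\rangle)^2=\tfrac18\|c-c'\|^4.$$
Split the inner products in (16) over the simple factors $V_i$ of $V$. All the resulting terms are nonnegative, so each is $O(\|c-c'\|^4)$.

By semialgebraicity, the sphere has a nonempty connected open subset $\mathcal U$ on which the lifts are continuous, and on which each component $x_i$ or $y_i$ vanishes either everywhere or nowhere. Since $\|f(Y_c)-f(Y_{c'})\|=O(\|c-c'\|^2)$, the map $f$ is constant on $\mathcal U$.

Let $V_i$ have rank at most two. If $x_i$ or $y_i$ vanishes on $\mathcal U$, then $V_i$ contributes nothing to (16). Otherwise complementarity gives
$$x_i=\alpha(c)u(c),\qquad y_i=\beta(c)(e_i-u(c)),$$
where $e_i$ is the unit, $u(c)$ is a primitive idempotent, and $\alpha,\beta$ are positive and continuous. In the trace inner product,
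$$\langle x_i(Y_c),y_i(Y_{c'})\rangle=\tfrac12\alpha(c)\beta(c')\|u(c)-u(c')\|^2.$$
So $u$ is also constant, and again $V_i$ contributes nothing.

Let $V'$ be the sum of the factors of rank at least three. We have shown that the kernel $B(Y_c,Y_{c'})$ on $\mathcal U\times\mathcal U$ has linear rank at most $2\dim V'$. By analyticity, the $Y_c$ with $c\in\mathcal U$ span $W_T$. So this rank equals $\dim W_T=n(n+3)/2$, and in particular $V'\ne0$.

A simple Euclidean Jordan algebra of rank $s\ge3$ has dimension at most $3s^2$. Therefore $6(\operatorname{rank}K)^2\ge n(n+3)/2$, which gives $\operatorname{rank}K>n/4$. ∎

Since rank $n+1$ suffices, the bound has the right order.

## Appendix

### A. Proof of Theorem 3.1

**Proof of (i).** Put $R=R(a,b):=\frac12(L(a,b)-L(b,a))$ and $k:=[\delta_a,\delta_b]$. On $T$ we have
$$kc=S(b,c)a-S(a,c)b=Rc.$$
By linearity, (4) gives $[D,L(c,d)]=L(Dc,d)-L(c,D^*d)$ for $D=\xi\in N$ and for $D=R$. Taking symmetric parts, we obtain
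$$k\xi=S(a,\xi b)-S(\xi a,b)=[R,\xi],\qquad[R,S(c,d)]=S(Rc,d)+S(c,Rd).$$
These identities give $ke=0$ and $[k,\delta_c]=\delta_{Rc}$. Hence the $\delta_a$ and their commutators span a Lie algebra. Let $G_0$ be the corresponding connected group.

The orbit $G_0e$ has tangent space $T$ at $e$. It is homogeneous, and hence complete, for the Riemannian metric $-B$. The curve $\exp(s\delta_a)e$ has the normal acceleration $\exp(s\delta_a)S(a,a)$, so it is a geodesic. By the Hopf–Rinow theorem and (7), $G_0e=\Sigma_T$.

The tangent spaces of the orbit meet $N$ trivially, so its projection to $T$ is a bijective local diffeomorphism. Thus $\varphi_1$ is smooth, and its derivative has norm less than one.

By (6), $\varphi_t\to|\cdot|$ uniformly as $t\downarrow0$. Therefore $|\cdot|$ is nonexpansive, and

$$\Lambda_T=\{\lim t_jw_j:t_j\downarrow0,\ w_j\in\Sigma_T\}.\tag{17}$$

It follows that $\Lambda_T$ is $G$-invariant, has zero gap, and lies in $C^*$.

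Conversely, let $X=a+\xi\in C^*$ have nonpositive gap, and put $Y=a+|a|$. Then
$$\|\xi-|a|\|^2=B(X,X)-2B(X,Y)\le0,\tag{18}$$
so $X\in\Lambda_T$. The vectors $\pm c+L(c,c)$, with $c$ a tripotent, span $W_T$. Thus $\Lambda_T$ is a complementarity relation.

For $a\ne0$, we have $B(e,a+|a|)=\sum_i\lambda_i\|c_i\|^2>0$. So $e$, and hence all of $\Sigma_T$, lies in $\operatorname{int}C^*$. The reflection $\sigma_e$ preserves $\Lambda_T$ because $|-a|=|a|$, and so does $\sigma_{ge}=g\sigma_eg^{-1}$.

Finally, take the canonical inner product, and let $P=\sum_iP_i$ be as in Proposition 2.1(ii). Then $P\preceq e\preceq2P$ and $\langle e,P\rangle=r$. Proposition 2.2 gives $r\le\nu\le2r$. ∎

For the converse we need an algebraic lemma, which is a version of the construction in [3, 10]. Let $W=T\oplus N$ be any $B$-orthogonal splitting for which $-B|_T$ and $B|_N$ are inner products. For a symmetric bilinear map $h:T\times T\to N$, define
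$$\langle A_\xi a,b\rangle:=\langle\xi,h(a,b)\rangle,\qquad\delta_a(b+\xi):=A_\xi a+h(a,b),\qquad S(a,b):=A_{h(a,b)}.$$

**Lemma A.1.** *Suppose that $A_e=I$ for some $e\in N$, and that $\{\delta_a:a\in T\}$ is closed under double commutators. Then*
$$\{a,b,c\}:=S(a,b)c+S(b,c)a-S(a,c)b\tag{19}$$
*makes $T$ a positive Jordan triple system whose inner product is associative. The map $a+\xi\mapsto a+A_\xi$ identifies $T\oplus\operatorname{span}h$ with $W_T$, preserving the gap and the operators $\delta_a$.*

*Proof.* Let $k=[\delta_a,\delta_b]$, and let $R=R(a,b)$ be its restriction to $T$, which is skew. Then $L(a,b)=S(a,b)+R(a,b)$, so $L(a,b)^*=L(b,a)$.

We have $ke=0$ and $\delta_ce=c$. Evaluating at $e$ therefore shows that $[k,\delta_c]=\delta_{Rc}$. On $N$ and on $T$, this says
$$A_{k\xi}=[R,A_\xi],\qquad kh(c,d)=h(Rc,d)+h(c,Rd).$$
Consequently $[R,S(c,d)]=S(Rc,d)+S(c,Rd)$, so $R$ is a derivation of (19). For $A=A_\xi$, the first identity also reads
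$$[R(a,b),A]=S(a,Ab)-S(Aa,b).$$
This means that the operator
$$E(a,b):=[A,L(a,b)]-L(Aa,b)+L(a,Ab)$$
is skew. For fixed $b$, the trilinear form $\langle E(a,b)c,d\rangle$ is then skew in $(c,d)$ and symmetric in $(a,c)$, so it vanishes. The identity $E=0$ and the derivation property of $R$ together give (4).

To prove positivity, write $\operatorname{tr}L(a,b)=\langle\Omega a,b\rangle$ with $\Omega$ symmetric. Taking traces in (4) shows that $\Omega$ commutes with every $L(a,b)$. On the unit sphere of an eigenspace of $\Omega$, maximize
$$\langle\{c,c,c\},c\rangle=\|h(c,c)\|^2.$$
This quantity is positive, because $\langle e,h(c,c)\rangle=1$. At a maximizer, $\{c,c,c\}$ is therefore a positive multiple of $c$. So the eigenspace contains a tripotent $c$, and $\operatorname{tr}L(c,c)\ge1$ for it. Hence $\Omega\succ0$.

The last assertion follows from (5), since the kernel of $\xi\mapsto A_\xi$ is the orthogonal complement of $\operatorname{span}h$. ∎

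**Proof of (ii).** Let $\Gamma$ be the closed group of linear maps preserving $B$ and $\Lambda$, and let $\mathfrak g$ be its Lie algebra. At each $w\in\Sigma$, form $A_\xi$ and $\delta_a$ from the splitting $T_w\oplus N_w$ and the second fundamental form $h$ of $\Sigma$. The gap is constant on $\Sigma$, so $w\in N_w$ and $A_w=I$.

Let $w(s)$ be a $C^1$ curve in $\Sigma$ starting at a fixed point $e$, and put $\sigma=\sigma_{w(s)}$. Differentiating $\sigma b=-b$ for tangent fields and $\sigma\xi=\xi$ for normal fields gives
$$\dot\sigma b=-2h(\dot w,b),\qquad\dot\sigma\xi=2A_\xi\dot w.$$
Thus $\dot\sigma\sigma^{-1}=2\delta_{\dot w}$. Since $\sigma\in\Gamma$, every $\delta_a$, at every point of $\Sigma$, belongs to $\mathfrak g$.

Let $\mathfrak p$ consist of the elements of $\mathfrak g$ that anticommute with $\sigma_e$. They exchange $T:=T_e$ and $N:=N_e$, and they are symmetric for the Euclidean structure of $T\oplus N$. If $Q\in\mathfrak p$ and $a=Qe$, then $Q-\delta_a$ annihilates $e$. Its one-parameter group therefore preserves $C^*\cap(e-C^*)$, which is compact and has interior points. A symmetric operator that generates a bounded group is zero. Hence
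$$\mathfrak p=\{\delta_a:a\in T\}.$$
This space is closed under double commutators, so Lemma A.1 applies.

We may now write $W=W_T\oplus N_0$, where the group $G_0$ generated by $\exp\mathfrak p$ acts trivially on $N_0$. If $e_0$ is the component of $e$ in $N_0$, then $G_0e=e_0+\Sigma_T$.

Along the curve $w(s)$, solve $\dot g=\delta_{\dot w}g$ with $g(0)=I$, so that $g(s)\in\Gamma$. We have $\dot w=\delta_{\dot w}w$ and $\dot\sigma=[\delta_{\dot w},\sigma]$. Uniqueness for linear differential equations gives
$$w(s)=g(s)e,\qquad\sigma_{w(s)}=g(s)\sigma_eg(s)^{-1}.$$
So $g^{-1}\dot g$ anticommutes with $\sigma_e$ and lies in $\mathfrak p$, whence $g(s)\in G_0$. Therefore $\Sigma\subseteq e_0+\Sigma_T$. Both are connected $p$-dimensional manifolds and $\Sigma$ is closed, so they are equal.

By (17), the points of $\Lambda_T$ lie in $C^*$ and have zero gap. Thus $\Lambda_T\subseteq\Lambda$, and (18) gives the reverse inclusion. As $\Lambda$ spans $W$, we conclude that $N_0=0$.

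For uniqueness, note that (19) recovers the triple product from the second fundamental form of $\Sigma_T$ at $e$, and that $G$ is transitive on $\Sigma_T$. ∎

### B. Proof of Theorem 6.2

We use the local sum-of-squares obstruction of Scheiderer [25]; see also [9]. Closely related quartic forms were shown not to be sums of squares in [11].

*Step 1: a Lie algebra model.* Let $\mathfrak h$ be $\mathfrak e_{6(-14)}$ or $\mathfrak e_{7(-25)}$, with Cartan decomposition $\mathfrak k\oplus\mathfrak p$ and $B=-\operatorname{Kil}$. The center of $\mathfrak k$ contains an element $e$ such that $J=\operatorname{ad}e$ is a complex structure on $\mathfrak p$.

Take $T=\mathfrak p$, $N=\mathfrak k$ and $h(a,b)=[Ja,b]$. Then $h$ is symmetric and spans $\mathfrak k$. Also $\delta_a=\operatorname{ad}(Ja)$ and $\delta_ae=a$. So Lemma A.1 applies, and it gives
$$\{a,b,c\}=[[a,b],c]-J[[Ja,b],c].$$
Up to normalization, this is the exceptional complex triple system of rank $2$ or $3$, respectively [19]. Thus $W_T=\mathfrak h$, and $\Lambda_T$ and $\Sigma_T$ are invariant under the connected adjoint group $H$.

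We use the following facts on real contact gradings [5, Sec. 3.2]. There is a grading
$$\mathfrak h=\mathfrak h_{-2}\oplus\mathfrak h_{-1}\oplus\mathfrak h_0\oplus\mathfrak h_1\oplus\mathfrak h_2,\qquad\dim\mathfrak h_{\pm2}=1,$$
whose complexification is defined by the highest root. The algebra $\mathfrak m=[\mathfrak h_0,\mathfrak h_0]$ is $\mathfrak{su}(5,1)$ or $\mathfrak{so}(10,2)$, respectively, so it is simple and noncompact. The complexification of $\mathfrak h_{-1}$ is the irreducible $\mathfrak m$-module $\bigwedge^3\mathbb C^6$ or a half-spin module, respectively. The bracket defines an invariant symplectic form on it. By Schur's lemma, $\mathfrak h_{-1}$ therefore has no nonzero $\mathfrak m$-invariant quadratic form.

*Step 2: a quartic form.* The group $H$ contains the maps $g_t$, $t>0$, that act on $\mathfrak h_j$ by $t^{-j}$. Since $\Sigma_T$ spans $\mathfrak h$, some $w\in\Sigma_T$ has a nonzero component $E\in\mathfrak h_2$. By (17),
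$$E=\lim_{t\downarrow0}t^2g_tw\in\Lambda_T.$$
For $v\in\mathfrak h_{-1}$, define
$$\Phi(v):=B(E,\exp(\operatorname{ad}v)E)=\tfrac1{24}B(E,(\operatorname{ad}v)^4E).$$
The second equality holds because $B$ pairs $\mathfrak h_j$ only with $\mathfrak h_{-j}$. As $\mathfrak m$ annihilates $E$, the quartic form $\Phi$ is $\mathfrak m$-invariant.

To see that $\Phi\ne0$, complexify. The root system is simply laced, so the highest root is a sum $\alpha+\beta$ of two roots of degree one that generate a copy of $\mathfrak{sl}_3$. The sum $v$ of root vectors for $-\alpha$ and $-\beta$ is a principal nilpotent element of that $\mathfrak{sl}_3$. Hence $(\operatorname{ad}v)^4E\ne0$.

*Step 3: $\Phi$ is not a sum of squares.* Let $\mathcal Q$ be the space of quadratic forms on $\mathfrak h_{-1}$. Suppose that $\Phi$ is a sum of squares. Its Gram tensors $\sum_iq_i\otimes q_i$, where $q_i\in\mathcal Q$ and $\sum_iq_i^2=\Phi$, then form a nonempty closed convex set. Integrating $\sum_iq_i^2=\Phi$ over a sphere shows that this set is bounded.

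The connected group generated by $\mathfrak m$ acts linearly and preserves the set, so it fixes the centroid. The centroid is a positive semidefinite tensor, and its range $\mathcal Q_0\subseteq\mathcal Q$ is an $\mathfrak m$-module with an invariant inner product. A noncompact simple Lie algebra has no nonzero homomorphism into $\mathfrak{so}(\mathcal Q_0)$. Hence $\mathcal Q_0$ consists of invariant quadratic forms. By Step 1, $\mathcal Q_0=0$, which contradicts $\Phi\ne0$.

*Step 4: the obstruction.* We claim that no semialgebraic map $F:\Lambda_T\to\mathbb R^k$ has the following property:

$$\text{for each }Y\in\Lambda_T,\text{ the function }B(Y,\cdot)\text{ on }\Lambda_T\text{ is a sum of squares of affine functions of }F.\tag{20}$$

Suppose that such an $F$ exists. The group $H$ is a semialgebraic manifold, so the semialgebraic map $g\mapsto F(gE)$ is smooth near some $g_0\in H$ [4]. By (20),
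$$\Phi(v)=B(g_0E,\;g_0\exp(\operatorname{ad}v)E)=\sum_if_i(v)^2,$$
with finitely many functions $f_i$ that are smooth near $0$. Each $f_i$ is $O(\|v\|^2)$. Comparing the terms of degree four expresses $\Phi$ as a sum of squares of quadratic forms, contrary to Step 3.

*Step 5: conclusion.* For (i), suppose that a reformulation exists. For $x,y'\in K$, we have
$$\langle x,y'\rangle=\langle x\circ\sqrt{y'},\sqrt{y'}\rangle,$$
and multiplication by $x$ is a positive semidefinite operator. So (16) shows that $F=(\sqrt x,\sqrt y,f)$ satisfies (20), contrary to Step 4.

For (ii), suppose that
$$\Lambda_T\subseteq\pi(\mathbb S^k_+\cap\mathcal A)\subseteq C^*,$$
where $\mathcal A$ is an affine subspace and $\pi$ is an affine map. After passing to a face of $\mathbb S^k_+$, we may assume that $\mathcal A$ contains a positive definite matrix.

For $Y\in\Lambda_T$, the affine function $B(Y,\pi(\cdot))$ is nonnegative on $\mathbb S^k_+\cap\mathcal A$. By semidefinite duality, it equals $\operatorname{tr}(\Theta_Y\,\cdot)+\beta_Y$ on $\mathcal A$, for some $\Theta_Y\succeq0$ and $\beta_Y\ge0$. Choose preimages $Z(Y')\in\mathbb S^k_+\cap\mathcal A$ of the points $Y'\in\Lambda_T$ semialgebraically. Then
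$$B(Y,Y')=\big\|\Theta_Y^{1/2}Z(Y')^{1/2}\big\|^2+\beta_Y$$
in the Frobenius norm. So $F=Z^{1/2}$ satisfies (20), again contrary to Step 4. ∎
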